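\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large\bf Outcome distributions compatible with pairwise regression models, with application to principal stratification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise regression models specify only how often the outcome of one unit beats that of another, and they are usually treated as semiparametric. We study which outcome distributions they allow. Suppose that the outcome has $Q$ ordered categories and the regression index has no atoms. We prove that win ratio regression with the logit link is then a parametric model, with $Q(Q-1)/2$ parameters besides the index, and we find all of its members. Random spanning forests of planar networks give a family of full dimension that is valid at every value of the index. If the support of the index contains a half-line, no other link is possible. Continuous outcomes behave in the opposite way. Under both the logit and the probit link, and even when the index ranges over the whole line, the outcome distribution may depend on an arbitrary further function of the covariates. Finally, we show that a pairwise assumption can replace principal ignorability. If the treated-versus-control win ratios factor into two terms with continuous distributions, then, under treatment ignorability, monotonicity, a rank condition and distinct positive principal scores, principal generalized causal effects are identified for $Q\geq4$, but not in general for $Q=3$. For $Q\geq5$, monotonicity can be dropped under further conditions on how the strata differ.
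\end{abstract}

\section{Introduction}

A mean regression places one restriction on each conditional distribution and leaves the rest of it free. Pairwise regression is meant to do the same for rank comparisons. Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent copies of a covariate vector and an ordered outcome. The \emph{probabilistic index model} (Thas et al., 2012) states that
\begin{equation}\label{eq:pim}
\Prob(Y_1>Y_2\mid X_1,X_2)+\tfrac12\Prob(Y_1=Y_2\mid X_1,X_2)=G\{t(X_1)-t(X_2)\},
\end{equation}
where $G$ is a link function and $t$ is an index, usually $t(x)=\beta^\top x$. \emph{Win ratio regression} (Mao and Wang, 2021; Mao, 2024) sets ties aside and states that
\begin{equation}\label{eq:wr}
\Prob(Y_1>Y_2\mid Y_1\neq Y_2,X_1,X_2)=G\{t(X_1)-t(X_2)\}.
\end{equation}
Under the logit link, \eqref{eq:wr} says that the conditional win ratio is $\exp\{t(X_1)-t(X_2)\}$. The two models coincide for continuous outcomes.

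Several distributional models are known to imply these pairwise ones. Normal linear regression gives \eqref{eq:pim} with the probit link, and proportional hazards gives it with the logit link (Thas et al., 2012). For categorical outcomes, the continuation-ratio logit model gives \eqref{eq:wr} (Mao, 2024). The pairwise models are valued because they appear to assume much less, and they are fitted by U-statistic estimating equations (Vermeulen et al., 2023; Fang et al., 2026). How much less they assume depends on the converse implication. The closest converse that we know is confined to location families. Within that class, Cram\'er's theorem shows that the probit link forces normal errors, whereas the logit link does not determine the error law (Yellott, 1977).

The same question arises in principal stratification (Frangakis and Rubin, 2002). Chen and Li (2024) introduced the \emph{principal generalized causal effect} (PGCE), which compares a treated and a control unit drawn from the same latent stratum. Extending Ding and Lu (2017) and Jiang et al.\ (2022), they stated both the outcome model and the principal ignorability assumption at the level of pairs. The strength of their conditions therefore depends on what pairwise restrictions imply for individual outcomes. When principal ignorability is in doubt, the available routes include sensitivity bounds (Chen, Harhay and Li, 2026), an exclusion restriction (Chen and Cui, 2026), auxiliary variables (Jiang and Ding, 2021) and parametric mixtures (Zhang et al., 2009).

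This article makes three contributions. First, we solve \eqref{eq:wr} completely for the logit link when the outcome has $Q$ ordered categories and the index has no atoms. The model is parametric. Under a rank condition it is equivalent to the matrix logistic regression
\begin{equation}\label{eq:matrix}
\{\Prob(Y=2\mid X),\ldots,\Prob(Y=Q\mid X)\}^\top=\{U+e^{-t(X)}K\}^{-1}\one,
\end{equation}
where $U$ has ones on and above the diagonal and zeros below it, and $K$ is an unknown symmetric matrix. We also show that no other link is possible when the support of the index contains a half-line. Second, we show that this rigidity disappears for continuous outcomes. Neither standard link forces a transformation model, or even dependence on $X$ through the index alone. In particular, the uniqueness of the normal model fails outside location families, although all pairwise probabilities on the whole line are prescribed. Third, we use the ordinal structure to identify PGCEs without principal ignorability, when the treated-versus-control win ratios are separable and the conditions of Theorem~\ref{thm:id} hold. All proofs are in the Supplement at the end of the article.

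\section{Notation, estimands and assumptions}

\subsection{Pairwise models on an ordinal scale}

A \emph{link} is a continuous, strictly increasing distribution function $G$ on $\R$ with $G(-r)=1-G(r)$. The index $t$ is any measurable real function, and \eqref{eq:pim} and \eqref{eq:wr} are required to hold almost surely. Throughout, conditional outcome distributions are assumed almost surely not to be point masses, so that \eqref{eq:wr} is well defined.

An \emph{ordinal} outcome takes values in $\{1,\ldots,Q\}$ with $2\leq Q<\infty$. This includes a prioritized composite of finitely many categorical endpoints compared lexicographically. We write $f(x)\in\R^Q$ for the vector with entries $\Prob(Y=k\mid X=x)$. Define two $(Q-1)\times Q$ matrices by
\[
Af=(f_2,\ldots,f_Q)^\top,\qquad Bf=(f_1,\ f_1+f_2,\ \ldots,\ f_1+\cdots+f_{Q-1})^\top .
\]
The probability that a draw from $f$ beats an independent draw from $g$ is the bilinear form
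\begin{equation}\label{eq:W}
W(f,g)=\sum_{k>l}f_kg_l=(Af)^\top Bg .
\end{equation}

\subsection{Principal generalized causal effects}

Let $Z$ be a binary treatment. Let $D(z)\in\{0,1\}$ and $Y(z)$ be the potential intermediate and final outcomes, with $Y(z)$ ordinal. We observe $X$, $Z$, $D=D(Z)$ and $Y=Y(Z)$. The principal stratum is $S=\{D(1),D(0)\}\in\{11,10,01,00\}$, and the principal scores are $e_s(x)=\Prob(S=s\mid X=x)$. We call the pair $(z,s)$ \emph{defined} if stratum $s$ is present and $Y(z)$ is meaningful in it. Under noncompliance this holds for every stratum that is present. Under truncation by death it requires $D(z)=1$.

Let $f_{z,s}(x)$ be the probability vector of $Y(z)$ given $S=s$ and $X=x$. For a contrast function $h$, viewed as a $Q\times Q$ matrix, the PGCE of Chen and Li (2024) is
\begin{equation}\label{eq:pgce}
\tau_h^s=\E[h\{Y_1(1),Y_2(0)\}\mid S_1=S_2=s]
=\frac{\E\{e_s(X)f_{1,s}(X)\}^\top\,h\ \E\{e_s(X)f_{0,s}(X)\}}{[\E\{e_s(X)\}]^2}.
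\end{equation}

\subsection{Identification assumptions}

The following assumptions are used only in Section~\ref{sec:id}.

\begin{assumption}[\emph{Treatment ignorability and positivity}]\label{a:ign}
Given $X$, the treatment $Z$ is independent of all potential outcomes, and $0<\Prob(Z=1\mid X)<1$. The scores $e_{11}(X)$, $e_{10}(X)$ and $e_{00}(X)$ are almost surely positive, and $e_{01}(X)$ is either almost surely positive or almost surely zero.
\end{assumption}

\begin{assumption}[\emph{Monotonicity}]\label{a:mono}
$e_{01}(X)=0$ almost surely.
\end{assumption}

\begin{assumption}[\emph{Separable win ratios}]\label{a:sep}
There are real functions $t_{z,s}$, with each $t_{z,s}(X)$ having no atoms, such that for all defined pairs $(1,s_1)$ and $(0,s_2)$, almost surely,
\[
\frac{\Prob\{Y_1(1)>Y_2(0)\mid S_1=s_1,S_2=s_2,X_1,X_2\}}{\Prob\{Y_1(1)<Y_2(0)\mid S_1=s_1,S_2=s_2,X_1,X_2\}}
=\exp\{t_{1,s_1}(X_1)-t_{0,s_2}(X_2)\}.
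\]
\end{assumption}

Assumption~\ref{a:sep} concerns the same treated-versus-control comparisons as pairwise mean principal ignorability. The latter requires that strata sharing an observed value of $(Z,D)$ have equal win and loss probabilities. Assumption~\ref{a:sep} lets them differ, by amounts that may depend on $X$ in an unspecified way. It forbids instead an interaction, on the log scale, between the two members of a pair. Neither assumption implies the other.

Let $m_{zd}(x)$ be the observable vector with entries $\Prob(Y=k,D=d\mid Z=z,X=x)$.

\begin{assumption}[\emph{Rank condition}]\label{a:rank}
$\E\{m_{z1}(X)m_{z1}(X)^\top\}$ is nonsingular for $z=0,1$.
\end{assumption}

This condition involves only the observed data. A single continuous covariate can suffice for it, because outcome probabilities usually depend on a covariate nonlinearly.

\section{Ordinal outcomes}

\subsection{Admissible links}

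We first ask which of the models can be true.

\begin{theorem}[\emph{Admissible links}]\label{thm:link}
Let $Y$ be ordinal with $Q$ categories.
\begin{itemize}
\item[(a)] If the support of $t(X)$ has at least $Q+2$ points, then \eqref{eq:pim} cannot hold with the logit or the probit link.
\item[(b)] If the support of $t(X)$ contains a half-line and \eqref{eq:wr} holds with a link $G$, then $G(r)=1/(1+e^{-\gamma r})$ for some $\gamma>0$.
\end{itemize}
\end{theorem}

By part (a), the logit and probit versions of \eqref{eq:pim} are always misspecified for an ordinal outcome with a continuously distributed index. They cannot supply the correct outcome model in a multiply robust procedure. Part (b) singles out the logit version of \eqref{eq:wr}. It does not extend to bounded indices. For $0<c<1$ and $t$ in a compact subset of $(\log c,-\log c)$, the probability vectors proportional to $(e^{-t}-c,\,c,\,e^{t}-c)$ have win ratio $(e^r-c^2)/(e^{-r}-c^2)$ at index difference $r$.

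\subsection{All solutions of win ratio regression}

The next theorem applies to bounded and unbounded indices alike. The sine and cosine of a symmetric matrix are defined through its spectral decomposition.

\begin{theorem}[\emph{Parametric representation}]\label{thm:main}
Let $Y$ be ordinal with $Q$ categories, and suppose that $t(X)$ has no atoms.
\begin{itemize}
\item[(a)] Model \eqref{eq:wr} holds with the logit link if and only if there is a real symmetric $(Q-1)\times(Q-1)$ matrix $\Theta$ such that $f=f(X)$ and $t=t(X)$ almost surely satisfy
\begin{equation}\label{eq:pencil}
(\cos\Theta)Af=e^{t}(\sin\Theta)Bf .
\end{equation}
\item[(b)] For every symmetric $\Theta$ and all but at most $Q-1$ values of $t$, equation \eqref{eq:pencil} has exactly one solution with $\one^\top f=1$. It is proportional to $v_0+v_1e^t+\cdots+v_re^{rt}$, where $r\leq Q-1$ and the vectors $v_0,\ldots,v_r$ are linearly independent and depend only on $\Theta$.
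\item[(c)] If $\E\{f(X)f(X)^\top\}$ is nonsingular, then the model in (a) holds if and only if \eqref{eq:matrix} holds almost surely for a symmetric matrix $K$. This matrix is unique and invertible.
\end{itemize}
\end{theorem}

Thus one scalar restriction on pairs has two consequences that were not assumed. The outcome is independent of $X$ given $t(X)$, and its distribution is a known function of $t(X)$ up to $Q(Q-1)/2$ constants. The only restriction on these constants is that the resulting probabilities be nonnegative. For $Q=2$, formula \eqref{eq:matrix} is logistic regression. Some variation in the index is needed: if $t$ is constant, every family of distributions symmetric about $(Q+1)/2$ satisfies the model.

The proof views \eqref{eq:wr} as the statement that the vectors $(e^tBf,Af)$ are mutually orthogonal for a symplectic form. This gives $Q-1$ linear equations for $f$. The possibility of ties guarantees that the equations are independent, as one sees by evaluating them at an imaginary value of $e^t$.

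\begin{corollary}[\emph{Likelihood}]\label{cor:lik}
Suppose that the model and the conditions of Theorem~\ref{thm:main}(c) hold with $t(X)=\beta^\top X$. Let $X$ be bounded with nonsingular covariance, and let the entries of $f(X)$ be bounded away from zero. Then $(\beta,K)$ is identified, the conditional likelihood given by \eqref{eq:matrix} is smooth near the true value, and its Fisher information is nonsingular.
\end{corollary}

Under these conditions, an analyst who accepts the pairwise model may use ordinary likelihood methods, and may predict category probabilities, without any further modelling assumption.

\subsection{Solutions that are valid on the whole line}

It remains to show that nonnegativity leaves all $Q(Q-1)/2$ parameters free. Take a finite connected graph drawn without crossings in a disc. Its \emph{boundary vertices} $1,\ldots,Q$ lie in this order on the circle, and any other vertices lie inside. Give each edge $a$ a conductance $c_a>0$. Let $K_{kl}$ be the voltage at vertex $k+1$ when a unit current enters at vertex $l+1$ and vertex $1$ is grounded. A \emph{grove} is a spanning forest in which every tree contains a boundary vertex (Kenyon and Wilson, 2011).

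\begin{theorem}[\emph{Planar networks}]\label{thm:net}
For $t\in\R$, draw a grove with probability proportional to the product of $e^tc_a$ over its edges. Let $Y$ be the largest boundary vertex in the tree that contains vertex $1$. Then the distribution of $Y$ is \eqref{eq:matrix}, with the symmetric matrix $K$ just defined. Hence the win ratio between indices $t$ and $u$ is $e^{t-u}$ for all real $t$ and $u$. The matrices obtained in this way include a nonempty open set of symmetric matrices for which the distributions span $\R^Q$.
\end{theorem}

By the uniqueness in Theorem~\ref{thm:main}(c), the count $Q(Q-1)/2$ is therefore exact. A connection between planar networks and symplectic geometry is known (Chepuri et al., 2021); we have not seen it related to win ratios.

\begin{example}[\emph{Paths, stars and triangles}]
The path through $1,\ldots,Q$ gives the continuation-ratio logit model, and the star centered at $1$ gives its reverse. Each has only $Q-1$ parameters. For $Q=3$, the triangle gives, with $\lambda=e^t$,
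\[
f\ \propto\ \bigl(1+c_{23}\lambda,\ \ c_{12}\lambda,\ \ c_{13}\lambda+(c_{12}c_{13}+c_{12}c_{23}+c_{13}c_{23})\lambda^2\bigr).
\]
With unit conductances, $\lambda=2$ gives $(3,2,14)/19$ and $\lambda=1$ gives $(2,1,4)/7$. The win and loss probabilities are $46/133$ and $23/133$, whose ratio is $2$.
\end{example}

\section{Continuous outcomes}

One might expect a continuous analogue of Theorem~\ref{thm:main}, in which \eqref{eq:pim} forces some increasing transformation of $Y$ to equal the index plus an independent error. The probit link with an unbounded index is the most plausible case, in view of Cram\'er's theorem. It is also the pairwise mean function that Chen and Li (2024) derive from normal regression. The analogue is false for both standard links.

\begin{theorem}[\emph{Flexibility}]\label{thm:flex}
Let $G$ be the logit or the probit link. There are distinct absolutely continuous distributions $F_{t,\theta}$ on $\R$, indexed measurably by $(t,\theta)\in\R\times[-1,1]$, such that independent $Y\sim F_{t,\theta}$ and $Y'\sim F_{u,\theta'}$ satisfy
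\[
\Prob(Y>Y')=G(t-u)\qquad\text{for all }t,u,\theta,\theta'.
\]
\end{theorem}

Consequently $Y\mid X\sim F_{t(X),\theta(X)}$ satisfies \eqref{eq:pim} for any measurable functions $t$ and $\theta$, and no pairwise probability reveals $\theta$. The family cannot be transformed into a location family, because distinct members of a continuous location family never have win probability $1/2$. For continuous outcomes, these pairwise models are therefore strictly weaker than the transformation models that motivate them.

The probit construction starts from a lattice distribution whose tails are adjusted so that its win probabilities are nearly correct, relative to the probability of a tie, uniformly over the whole line. It then breaks the ties so as to remove the error exactly. The logit construction starts from an explicit solution.

\begin{example}[\emph{A beta family with the logit link}]\label{ex:beta}
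Let $Y_\rho\sim\mathrm{Beta}(\rho,\tfrac12-\rho)$ for $0<\rho<\tfrac12$. Section~\ref{s:logit} shows that independent draws satisfy
\begin{equation}\label{eq:beta}
\Prob(Y_\rho>Y_\sigma)=\frac{\tan\pi\rho}{\tan\pi\rho+\tan\pi\sigma}.
\end{equation}
So the logit model holds exactly when $\rho=\pi^{-1}\arctan e^{t}$.
\end{example}

\section{Identification without principal ignorability}\label{sec:id}

Under Assumption~\ref{a:ign}, each observed vector is a mixture over at most two strata. For instance,
\[
m_{11}=e_{11}f_{1,11}+e_{10}f_{1,10},\qquad m_{01}=e_{11}f_{0,11}+e_{01}f_{0,01}.
\]
Principal ignorability resolves such mixtures by equating their components. A two-arm version of Theorem~\ref{thm:main} resolves them in another way. Under Assumptions~\ref{a:sep} and~\ref{a:rank}, the treated distributions lie on the curve \eqref{eq:matrix} for some matrix $K$, which need not be symmetric. The control distributions lie on the curve for $K^\top$. Either curve determines the other, and when $Q\geq4$ a mixture of two points of a curve determines those points.

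\begin{theorem}[\emph{Identification}]\label{thm:id}
Suppose that Assumptions~\ref{a:ign}, \ref{a:sep} and~\ref{a:rank} hold, and that the principal scores are almost surely pairwise distinct. In each of the following cases, the principal scores and all defined $f_{z,s}$ are identified. Hence so is $\tau_h^s$, for every contrast $h$ and every stratum in which it is defined.
\begin{itemize}
\item[(a)] Assumption~\ref{a:mono} is imposed and $Q\geq4$.
\item[(b)] Assumption~\ref{a:mono} is not imposed and $Q\geq5$; almost surely $e_{01}(X)>0$, $t_{1,11}(X)\neq t_{1,10}(X)$ and $t_{0,11}(X)\neq t_{0,01}(X)$; and the distribution of
\[
\{t_{1,11}(X),\ t_{1,10}(X),\ e_{10}(X)/e_{11}(X)\}
\]
is not concentrated on a Lebesgue null subset of $\R^3$.
\end{itemize}
\end{theorem}

The theorem uses no exclusion restriction, no auxiliary variable and no parametric form for the indices or the scores. Part (a) holds whether or not principal ignorability is true, so the observed distribution decides that question. Its bound on $Q$ is sharp.

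\begin{example}[\emph{Three categories do not suffice}]
Consider truncation by death with randomized treatment, $X$ uniform on $(0.4,0.6)$ and $(e_{11},e_{10},e_{00})=(1/4,1/8,5/8)$. Let $\Prob\{Y(z)>k\mid S=s,X\}=q_{z,s}^k$ for $k<Q$, where
\[
q_{0,11}=X,\qquad q_{1,11}=X+c,\qquad q_{1,10}=X-2c,\qquad c=\pm0.1 .
\]
This is the path network with index $\log\{q/(1-q)\}$, so Assumption~\ref{a:sep} holds. Among treated survivors, $\Prob(Y>1\mid X)=X$ and $\Prob(Y>2\mid X)=X^2+2c^2$. For $Q=3$, all other conditions of part (a) hold, and the two signs of $c$ give the same observed distribution. Yet the win ratio among always-survivors is above one for $c>0$ and below one for $c<0$. A fourth category reveals the sign, through $\Prob(Y>3\mid X)=X^3+6c^2X-2c^3$.
\end{example}

\begin{remark}
Under Assumptions~\ref{a:ign}, \ref{a:mono} and~\ref{a:rank}, pairwise mean principal ignorability for the win indicator is equivalent to equality of the whole conditional distributions. Indeed, it gives $W\{f_{1,10}(X_1)-f_{1,11}(X_1),f_{0,11}(X_2)\}=0$. Since $f_{0,11}(X_2)$ spans $\R^Q$, equation \eqref{eq:W} forces $f_{1,10}=f_{1,11}$. The same argument with the arms exchanged then gives $f_{0,10}=f_{0,00}$ when these are defined. In this case, stating the assumption for pairs does not weaken it.
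\end{remark}

\section{Discussion}

What a pairwise model assumes depends on the outcome scale. With finitely many categories and an index without atoms, logit win ratio regression is a parametric model. It extends the continuation-ratio model by $(Q-1)(Q-2)/2$ parameters, and by nothing else. With a continuous outcome, the logit and probit models both leave an entire function of the covariates undetermined.

Theorem~\ref{thm:id} should be read in this light. Separability identifies the PGCEs because it is a strong condition, despite its modest appearance. It is also refutable, since the observed distributions in each arm must lie on chords of a curve of the form \eqref{eq:matrix}. We have established identification only. As with other mixtures, estimation may be difficult when the strata in a cell have similar outcome distributions, and we have not studied finite-sample performance.

Our results do not cover countably infinite scales, censored outcomes, partial orders or ties defined by a margin. We have also not classified the links that \eqref{eq:wr} allows on a bounded index range.

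\appendix
\section*{Supplement: proofs}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem~\ref{thm:link}}

Let $\mathcal T$ be the support of $\{f(X),t(X)\}$, and put $R=G/(1-G)$. Models \eqref{eq:pim} and \eqref{eq:wr} read, respectively,
\begin{equation}\label{eq:closed}
W(f,g)-W(g,f)=2G(t-u)-1,\qquad W(f,g)=R(t-u)W(g,f).
\end{equation}
By continuity, either identity holds almost surely if and only if it holds for all $(f,t),(g,u)\in\mathcal T$. The simplex is compact, so every support point of $t(X)$ occurs in $\mathcal T$.

\emph{Part (a).} Let $n$ be the even number in $\{Q+1,Q+2\}$, and take support points $t_1<\cdots<t_n$. By \eqref{eq:closed}, the matrix $M_{ij}=2G(t_j-t_i)-1$ has rank at most $Q$. On the other hand,
\[
M_{ij}=\iint\sgn(y'-y)\,q(y-t_i)\,q(y'-t_j)\,\dd y\,\dd y',
\]
where $q$ is the $N(0,1/2)$ density for the probit link and the Gumbel density for the logit link. The identity of de Bruijn (1955) states that the Pfaffian of such a matrix equals $\int_{y_1<\cdots<y_n}\det\{q(y_j-t_i)\}\,\dd y$. Up to positive factors depending on $y$ alone or on $t$ alone, $q(y-t)$ is $\exp(2yt)$ or $\exp(-e^{-y}e^t)$. Both have the form $\exp\{a(y)b(t)\}$ with $a$ and $b$ strictly increasing. The integrand is thus a positive multiple of a generalized Vandermonde determinant, which is positive. So $M$ has rank $n>Q$, a contradiction.

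\emph{Part (b).} After reversing the categories and the sign of $t$ if necessary, the half-line is unbounded above. Let $f$ and $g$ be limits of probability vectors along two sequences in $\mathcal T$ whose indices tend to infinity. By thinning the first sequence, we can make the difference of the indices tend to infinity. Since $R(r)\to\infty$ as $r\to\infty$, \eqref{eq:closed} gives $W(g,f)=0$. By symmetry $W(f,g)=0$, so $f$ and $g$ are the same point mass. Hence there is a category $k$ such that $f_k\to1$ as $t\to\infty$ in $\mathcal T$.

Fix $(g,u)\in\mathcal T$ and let $t\to\infty$ in \eqref{eq:closed}. This gives $\sum_{l>k}g_l=0$. Therefore $f_k(1-g_k)\leq W(f,g)\leq1-g_k$ throughout $\mathcal T$. For points of $\mathcal T$ that are not point masses, it follows that
\[
R(t-u)=\{1+o(1)\}\,\frac{1-g_k}{1-f_k}\qquad\text{as }\min(t,u)\to\infty .
\]
Such points have probability one and so are dense in $\mathcal T$. Given $r$ and $r'$, apply the display to three of them with indices $n+o(1)$, $n+r+o(1)$ and $n+r+r'+o(1)$. Letting $n\to\infty$ gives $R(r+r')=R(r)R(r')$. As $R$ is continuous and strictly increasing, $R(r)=e^{\gamma r}$ with $\gamma>0$. \qed

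\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:lik}}

On $\R^{Q-1}\times\R^{Q-1}$, define the nondegenerate skew form $\Omega\{(x,y),(x',y')\}=y^\top x'-y'^\top x$. By \eqref{eq:W},
\begin{equation}\label{eq:omega}
\Omega\{(\lambda Bf,Af),(\lambda'Bg,Ag)\}=\lambda'W(f,g)-\lambda W(g,f).
\end{equation}
We also use the following identities, valid for all complex vectors:
\begin{equation}\label{eq:ties}
W(f,g)+W(g,f)=(\one^\top f)(\one^\top g)-f^\top g,\qquad Bf=(\one^\top f)\one-UAf .
\end{equation}
The next lemma belongs to Kronecker's theory of matrix pencils (Gantmacher, 1959, Chapter XII). We include a short proof.

\begin{lemma}\label{lem:kron}
Let $P(\lambda)=P_0-\lambda P_1$ be a real $(Q-1)\times Q$ pencil that has rank $Q-1$ at some complex $\lambda$. There is a nonzero real polynomial $v(\lambda)=\sum_{j=0}^rv_j\lambda^j$ with $P(\lambda)v(\lambda)\equiv0$. If $r$ is minimal, then $v_0,\ldots,v_r$ are linearly independent, and $v(\lambda)$ spans the kernel of $P(\lambda)$ for all but finitely many $\lambda$.
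\end{lemma}

\begin{proof}
The signed maximal minors of $P(\lambda)$ form a nonzero polynomial solution, and the kernel is one-dimensional wherever they do not all vanish. Let $v$ have minimal degree, and suppose that $\sum_jc_jv_j=0$ with some $c_j\neq0$. Since $P(\mu)v(\mu)=0$,
\[
P(\lambda)\,\frac{v(\lambda)-v(\mu)}{\lambda-\mu}=P_1v(\mu).
\]
Both sides are polynomials in $\mu$. Replacing each $\mu^j$ by $c_j$ gives $P(\lambda)w(\lambda)=0$, where $w(\lambda)=\sum_jc_j\sum_{l>j}v_l\lambda^{l-1-j}$ has degree less than $r$. Let $j_0$ be the first index with $c_{j_0}\neq0$. Then $j_0<r$, because $v_r\neq0$. The coefficient of $\lambda^{r-1-j_0}$ in $w$ is $c_{j_0}v_r\neq0$, which contradicts minimality. Independence also shows that $v(\lambda)$ never vanishes.
\end{proof}

\emph{Part (a).} By \eqref{eq:closed} and \eqref{eq:omega}, the model holds if and only if $\Omega$ vanishes on
\[
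\mathcal L_0=\operatorname{span}\{(e^tBf,Af):(f,t)\in\mathcal T\}.
\]
Suppose that it does, and extend $\mathcal L_0$ to a maximal subspace $\mathcal L$ on which $\Omega$ vanishes. Let $\mathcal D$ be the projection of $\mathcal L$ on the first factor. By maximality, $(0,y)\in\mathcal L$ exactly when $y\in\mathcal D^\perp$. Hence
\[
\mathcal L=\{(x,Cx+y):x\in\mathcal D,\ y\in\mathcal D^\perp\}
\]
for a linear map $C$ of $\mathcal D$ into itself, and $C$ is symmetric because $\Omega$ vanishes on $\mathcal L$. Set $\Theta=\arctan C$ on $\mathcal D$ and $\Theta=(\pi/2)I$ on $\mathcal D^\perp$. Then $\mathcal L=\{(x,y):(\cos\Theta)y=(\sin\Theta)x\}$, which gives \eqref{eq:pencil}. Conversely, for any symmetric $\Theta$ the last set consists of the vectors $((\cos\Theta)w,(\sin\Theta)w)$, and $\Omega$ vanishes on it.

\emph{Part (b).} Put $P(\lambda)=(\cos\Theta)A-\lambda(\sin\Theta)B$. Let $\Delta(\lambda)$ be the determinant of $P(\lambda)$ with the row $\one^\top$ appended, a polynomial of degree at most $Q-1$. We claim that $\Delta(\mathrm i)\neq0$. Suppose that $d\in\mathbb C^Q$ satisfies $P(\mathrm i)d=0$ and $\one^\top d=0$. Then $(\mathrm iBd,Ad)$ and its conjugate $(-\mathrm iB\bar d,A\bar d)$ both solve $(\cos\Theta)y=(\sin\Theta)x$. The complex bilinear extension of $\Omega$ vanishes on such solutions. By \eqref{eq:omega} and \eqref{eq:ties},
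\[
0=-\mathrm i\{W(d,\bar d)+W(\bar d,d)\}=\mathrm i\sum_k|d_k|^2 .
\]
So $d=0$, which proves the claim. Thus $\Delta$ has at most $Q-1$ zeros, and away from them the normalized solution exists and is unique. Lemma~\ref{lem:kron} gives its form.

\emph{Part (c).} The vectors $f$ in $\mathcal T$ span $\R^Q$, and $A$ and $B$ are onto. So $\mathcal L_0$ projects onto both factors. If the model holds, then $\dim\mathcal L_0\leq Q-1$. Hence $\mathcal L_0=\{(Ky,y):y\in\R^{Q-1}\}$ for a unique invertible $K$, which is symmetric because $\Omega$ vanishes on $\mathcal L_0$. By \eqref{eq:ties}, the equation $e^tBf=KAf$ for a probability vector is equivalent to $(U+e^{-t}K)Af=\one$. The polynomial $\det(\lambda U+K)$ is monic and $t(X)$ has no atoms, so \eqref{eq:matrix} follows. Conversely, \eqref{eq:matrix} with symmetric $K$ makes \eqref{eq:omega} vanish. \qed

\medskip
\emph{Proof of Corollary~\ref{cor:lik}.} The log win ratio $\beta^\top(X_1-X_2)$ identifies $\beta$, and part (c) then identifies $K$. Apply Lemma~\ref{lem:kron} to $KA-\lambda B$. The rank condition forces $r=Q-1$. The vector of signed maximal minors is then a solution of minimal degree, so it never vanishes, and the kernel is one-dimensional for every $\lambda$. At each support point of $e^{t(X)}$ the kernel is spanned by a probability vector, and so contains no nonzero vector with sum zero. By \eqref{eq:ties}, $\lambda U+K$ is invertible on this compact support, which gives smoothness.

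Suppose that the score vanishes in a direction $(\dot\beta,\dot K)$. Then the derivative of $f(X)$ in that direction is zero almost surely. Differentiating the log win ratio gives $\dot\beta^\top(X_1-X_2)=0$, so $\dot\beta=0$. Differentiating $e^tBf=KAf$ then gives $\dot KAf(X)=0$, so $\dot K=0$. \qed

\section{Proof of Theorem~\ref{thm:net}}

Put $\lambda=e^t$. Add a vertex $Q+1$ and arrows $k\to k+1$ for $k=2,\ldots,Q$. Consider the Markov chain that crosses each edge $a$ in either direction at rate $\lambda c_a$ and follows each arrow at rate one. Let $\varphi(x)$ be the probability that the chain started at $x$ reaches $Q+1$ before $1$.

A \emph{rooted forest} is a choice of one outgoing transition at every vertex other than $1$ and $Q+1$ that creates no cycle. Its weight is the product of the chosen rates. The forest formula for hitting probabilities (see Pitman and Tang, 2018) states that $\varphi(x)$ is the fraction of the total weight carried by rooted forests in which $x$ leads to $Q+1$.

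Deleting the arrows of a rooted forest, and forgetting directions, leaves a grove. Each tree that does not contain $1$ has one marked boundary vertex, the tail of its deleted arrow. We claim that a marking of a grove arises in this way if and only if every mark is the largest boundary vertex of its tree. If the marks are largest, the tails of successive arrows increase, so there is no cycle. Conversely, suppose that a tree is marked at $k$ and contains a boundary vertex $k'>k$. By planarity, any other tree with a boundary vertex strictly between $k$ and $k'$ has all its boundary vertices there. Starting from $k$, every arrow followed therefore ends in $\{k+1,\ldots,k'\}$, and neither root is ever reached. This proves the claim. Rooted forests thus correspond one-to-one to groves, with equal weights.

If $k>Y$, the path from $k$ enters further trees only at vertices larger than $Y$, so it ends at $Q+1$. If $k\leq Y$, then either $k$ is in the tree of $1$ or, by planarity, all boundary vertices of its tree are less than $Y$. In the second case the next arrow ends at a vertex that is at most $Y$. So the path ends at $1$. Hence $\varphi(k)=\Prob(Y<k)$ for $k=1,\ldots,Q+1$.

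Let $L$ be the Laplacian of the network and $f$ the distribution of $Y$. The equations for the hitting probability are $\varphi(1)=0$, $L\varphi=0$ at interior vertices, and
\[
\lambda(L\varphi)(k)=\varphi(k+1)-\varphi(k)=f_k,\qquad k=2,\ldots,Q .
\]
So $\varphi$ is the voltage produced by the currents $f_k/\lambda$; that is, $\lambda Bf=KAf$. The matrix $K$ is a principal submatrix of the inverse of the grounded Laplacian, and is therefore symmetric and positive definite. Since $U+U^\top$ is also positive definite, $U+K/\lambda$ is invertible. This gives \eqref{eq:matrix}, and \eqref{eq:omega} gives the win ratio.

For the last assertion we use a known result. For each $Q$ there is a connected circular planar graph with $Q$ boundary vertices and $Q(Q-1)/2$ edges whose conductances are determined by its boundary response matrix (Colin de Verdi\`ere, 1994; Curtis et al., 1998). The response matrix is symmetric with zero row sums, and deleting its first row and column gives $K^{-1}$. For this graph, the map from conductances to $K$ is therefore continuous and injective. By invariance of domain its image is open.

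The distributions span $\R^Q$ exactly when the $Q$ coefficient vectors of the signed maximal minors of $KA-\lambda B$ are independent. Their determinant is a polynomial in $K$. It is nonzero for the path with unit conductances, where $f_k$ vanishes at $\lambda=0$ to order exactly $k-1$. It is therefore nonzero on a dense open set. \qed

\section{Proof of Theorem~\ref{thm:flex}}

For finite signed measures or densities, write $\omega(\xi,\xi')=\iint\sgn(y-y')\,\xi(\dd y)\,\xi'(\dd y')$. We must arrange that $\omega(F_{t,\theta},F_{u,\theta'})=2G(t-u)-1$. Distributions with different $t$ are then automatically distinct.

\subsection{The logit link}\label{s:logit}

We first prove \eqref{eq:beta}. Extend the distribution function of $Y_\rho$ to the upper half-plane by the Schwarz--Christoffel integral
\[
\Psi_\rho(z)=\frac{1}{\mathrm B(\rho,\frac12-\rho)}\int_0^z y^{\rho-1}(1-y)^{-1/2-\rho}\,\dd y .
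\]
The integrand is $O(|y|^{-3/2})$ at infinity, so $\Psi_\rho$ is bounded and has a limit $\Psi_\rho(\infty)$. On $(-\infty,0)$ we have $\Psi_\rho\in e^{\mathrm i\pi\rho}\R$, and on $(1,\infty)$ we have $\Psi_\rho-1\in\mathrm ie^{\mathrm i\pi\rho}\R$. These two facts give $\Psi_\rho(\infty)-1=\mathrm ie^{\mathrm i\pi\rho}\sin\pi\rho$.

By Cauchy's theorem, $\int_\R\Psi_\sigma\,\dd\Psi_\rho=0$. The integral over $(0,1)$ is $p=\Prob(Y_\rho>Y_\sigma)$. The integrals of $\Psi_\sigma\,\dd\Psi_\rho$ over $(-\infty,0)$ and of $(\Psi_\sigma-1)\,\dd\Psi_\rho$ over $(1,\infty)$ both lie in $e^{\mathrm i\pi(\rho+\sigma)}\R$. Hence so does $p+\mathrm ie^{\mathrm i\pi\rho}\sin\pi\rho$. This says that $p\sin\pi(\rho+\sigma)=\sin\pi\rho\cos\pi\sigma$, which is \eqref{eq:beta}.

Let $F_t$ be the beta distribution with $\tan\pi\rho=e^t$. The derivatives of the log densities are bounded on $[1/4,3/4]$, uniformly in $t$. So there is an interval $J$ centered at $1/2$, with uniform distribution $\xi$, on which the conditional density of every $F_t$ with respect to $\xi$ lies in $[0.9,1.1]$. Put $m_t=F_t(J)/2$, and define the probability measure $F_t^*=F_t+m_t(\delta_{1/2}-\xi)$. By bilinearity and skew symmetry,
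\[
\omega(F_t^*,F_u^*)=\omega(F_t,F_u)+m_tm_u(\epsilon_t-\epsilon_u),\qquad \epsilon_t=\omega(F_t,\delta_{1/2}-\xi)/m_t .
\]
The function $y\mapsto\omega(\delta_y,\delta_{1/2}-\xi)$ vanishes outside $J$. Under $\xi$ it has mean zero and mean absolute value $1/2$. Therefore $|\epsilon_t|\leq0.1$.

Now insert an interval of length one at the point $1/2$, shifting everything above it to the right. Spread the atom of $F_t^*$ over this interval with the positive density
\[
1+\pi\epsilon_t\sin2\pi y+\tfrac12\theta\cos4\pi y,\qquad 0<y<1 .
\]
On $(0,1)$ we have $\omega(\sin2\pi y,1)=-1/\pi$, and $\cos4\pi y$ pairs to zero with both $1$ and $\sin2\pi y$. Breaking the ties in this way adds $-m_tm_u(\epsilon_t-\epsilon_u)$ to $\omega$, which restores the value $\omega(F_t,F_u)$. The resulting distributions are the required $F_{t,\theta}$.

\subsection{The probit link}

We first show that any small smooth skew function supported near the antidiagonal can be realized exactly.

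\begin{lemma}\label{lem:real}
There is $\epsilon_0>0$ with the following property. Let $H$ be a smooth function on $\R^2$ with $H(t,u)=-H(u,t)$ that vanishes for $|t+u|\geq2$. Suppose that its partial derivatives of orders $0$ to $6$ are bounded by $\epsilon_0$. Then there are probability densities $q_{t,\theta}$ on $\R$, measurable in $(t,\theta)$ and distinct for distinct $\theta\in[-1,1]$, with $\omega(q_{t,\theta},q_{u,\theta'})=H(t,u)$.
\end{lemma}

\begin{proof}
Take a smooth $\psi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. Put $H_j(t,u)=\frac12H(t,u)\psi\{(t-u)/2-j\}$, so that $H(t,u)=\sum_j\{H_j(t,u)-H_j(u,t)\}$. The function $H_j$ vanishes outside $I_j\times I_{-j}$, where $I_j=(j-2,j+2)$. Its real Fourier expansion on this square has the form
\[
H_j(t,u)=\sum_nc_{jn}a_{jn}(t)b_{jn}(u),
\]
with $c_{jn}\geq0$ and $|a_{jn}|,|b_{jn}|\leq1$, where $a_{jn}$ and $b_{jn}$ are set to zero outside $I_j$ and $I_{-j}$, respectively. The coefficients at frequency $k\in\mathbb Z^2$ are $O\{\epsilon_0(1+|k|)^{-6}\}$. Hence $\sum_nc_{jn}^{1/2}=O(\epsilon_0^{1/2})$, uniformly in $j$.

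Choose disjoint unit intervals $J_j\subset(1,\infty)$ for $j\in\mathbb Z$. Define a base density equal to $1/20$ on $J_j\cup(-J_j)$ for each $j$ with $t\in I_j\cup I_{-j}$. There are at most eight such $j$, so mass at least $1/5$ remains. Put it on $(-1,1)$ with density proportional to $1+\theta\cos\pi y$. All base densities are symmetric about zero, so $\omega$ vanishes on every pair of them.

Let $\zeta$ and $\zeta'$ be small multiples of the shifted Legendre polynomials of degrees three and two on $(0,1)$. Choose them so that $|\zeta|,|\zeta'|\leq1/40$ and $\omega_0=\omega(\zeta,\zeta')>0$. Both are orthogonal to affine functions. For small $\epsilon_0$, each $J_j$ contains disjoint intervals of lengths $(c_{jn}/\omega_0)^{1/2}$. Move $\zeta$ and $\zeta'$ to these intervals by increasing affine changes of the argument, and call the results $\zeta_{jn}$ and $\zeta_{jn}'$. Then $\omega(\zeta_{jn},\zeta_{jn}')=c_{jn}$.

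Let $q_{t,\theta}$ be the base density plus $\sum_{j,n}\{a_{jn}(t)\zeta_{jn}+b_{jn}(t)\zeta_{jn}'\}$. This is a probability density. Added terms on different intervals pair to zero, because they have integral zero. They also pair to zero with every base density, whose distribution function is affine on each $J_j$. What remains is
\[
\sum_{j,n}c_{jn}\{a_{jn}(t)b_{jn}(u)-b_{jn}(t)a_{jn}(u)\}=H(t,u).\qedhere
\]
\end{proof}

By rescaling the index, we may take $G(r)=\Phi(r/\sqrt2)$. Let $\phi$ be the standard normal density, and put $g(x)=\{\tanh(x)/x\}^{1/2}$. On the strip $|\operatorname{Im}x|\leq1$, the function $\log g$ is even and analytic. Its derivative $1/\sinh(2x)-1/(2x)$ is bounded there and has a bounded derivative. For small $\eta>0$ and $k\in\mathbb Z$, define
\[
\tilde p_k(t)=2\eta\,\phi(t-2k\eta)\,g\{\eta(t-2k\eta)\},\qquad p_k(t)=\tilde p_k(t)\Big/\sum_l\tilde p_l(t).
\]
Until Step 3, $t$ and $u$ are complex with imaginary parts at most one in absolute value. All $O(\cdot)$ terms are uniform in $t$, $u$, $j$ and $k$.

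\emph{Step 1: the distribution of the difference.} Poisson summation gives $2\eta\sum_k\phi(t-2k\eta)=1+O(\eta^2)$. Since $\log g(\eta x)=O(\eta^2|x|^2)$, also $\sum_k\tilde p_k(t)=1+O(\eta^2)$. Put
\[
v_j=(t-u)/2+j\eta,\qquad x_{kj}=(2k+j)\eta-(t+u)/2 .
\]
Then $t-2k\eta=v_j-x_{kj}$ and $2(k+j)\eta-u=v_j+x_{kj}$. A second-order expansion of $\log g$ around $\eta v_j$ gives
\begin{equation}\label{eq:prod}
p_k(t)p_{k+j}(u)=\frac{2\eta^2}{\pi}\,e^{-v_j^2}g(\eta v_j)^2\exp\bigl[-x_{kj}^2+O\{\eta^2(1+|x_{kj}|^2)\}\bigr].
\end{equation}
Poisson summation also gives $2\eta\sum_k\exp(-x_{kj}^2)=\sqrt\pi+O(\eta^2)$. Summing over $k$ therefore yields
\begin{equation}\label{eq:T}
T_j:=\sum_kp_k(t)p_{k+j}(u)=\frac{\eta}{\sqrt\pi}\,e^{-v_j^2}g(\eta v_j)^2\{1+O(\eta^2)\}.
\end{equation}

\emph{Step 2: the error is small relative to the probability of a tie.} Let $v=v_j+\eta/2$ and $M=\pi^{-1/2}e^{-v^2}\tanh(\eta v)/v$. Since $(\log g)'$ is bounded, \eqref{eq:T} gives
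\[
T_j=Me^{\eta v}\{1+O(\eta^2)\},\qquad T_{j+1}=Me^{-\eta v}\{1+O(\eta^2)\}.
\]
For real $|y|\leq\eta/2$, the argument of $e^{-2vy}$ is at most $\eta$ in absolute value. Hence
\[
\frac1{\sqrt\pi}\int_{v_j}^{v_{j+1}}e^{-y^2}\dd y=\{1+O(\eta^2)\}\frac{e^{-v^2}}{\sqrt\pi}\int_{-\eta/2}^{\eta/2}e^{-2vy}\dd y=\{1+O(\eta^2)\}M\cosh\eta v .
\]
This differs from $(T_j+T_{j+1})/2$ by $O(\eta^2)(|T_j|+|T_{j+1}|)$. If $\operatorname{Re}(t-u)\geq0$, then \eqref{eq:T} gives $|T_j/T_0|\leq\exp\{-j^2\eta^2+O(j\eta^2+1)\}$ for $j\geq0$. So $\sum_{j\geq0}|T_j|=O(|T_0|/\eta)$. Summing over $j\geq0$, we obtain
\begin{equation}\label{eq:trap}
\tfrac12T_0+\sum_{j\geq1}T_j=G(u-t)+O(\eta)\,T_0 .
\end{equation}
Define the analytic function
\[
\kappa(t,u)=\Bigl\{2G(t-u)-1+\sum_j\sgn(j)\,T_j\Bigr\}\Big/T_0 .
\]
As $\sum_jT_j=1$, equation \eqref{eq:trap} shows that $\kappa=O(\eta)$ when $\operatorname{Re}(t-u)\geq0$. Since $\kappa$ is skew, the bound holds on the whole product of strips. By Cauchy's estimates, all derivatives of $\kappa$ up to order six are $O(\eta)$ on $\R^2$.

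\emph{Step 3: breaking the ties.} Let $w_k=p_k(t)p_k(u)/T_0$. Take a smooth $\chi\geq0$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For real $t$ and $u$, put
\[
N=\sum_kw_k\,\chi(x_{k0}),\qquad H^{(k)}=\kappa\,\chi(x_{k0})/N .
\]
By \eqref{eq:prod} and \eqref{eq:T}, $w_k$ is of exact order $\eta$ where $|x_{k0}|\leq1$, and by Cauchy's estimates its derivatives there are $O(\eta)$. The sum $N$ has $O(1/\eta)$ nonzero terms, and $\chi(x_{k0})=1$ in a fixed fraction of them. Thus $N$ is symmetric and bounded away from zero, and its derivatives up to order six are bounded.

It follows that each $H^{(k)}$ is skew, has derivatives $O(\eta)$ up to order six, and vanishes for $|t+u-4k\eta|\geq2$. Moreover $\sum_kw_kH^{(k)}=\kappa$. Fix $\eta$ so small that Lemma~\ref{lem:real} applies to every $H^{(k)}$, after both arguments are shifted by $2k\eta$. Map the resulting distributions onto $(k,k+1)$ by an increasing diffeomorphism, and let $F_{t,\theta}$ be their mixture with weights $p_k(t)$. Separating pairs in different intervals from pairs in the same interval,
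\[
\omega(F_{t,\theta},F_{u,\theta'})=-\sum_j\sgn(j)\,T_j+T_0\sum_kw_kH^{(k)}(t,u)=2G(t-u)-1 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:id}}

Consider a second distribution of the potential outcomes, marked by tildes, with the same observed distribution. It is assumed to satisfy Assumptions~\ref{a:ign} and~\ref{a:sep}, and also Assumption~\ref{a:mono} in case (a). Write $\nu(\lambda)=(1,\lambda,\ldots,\lambda^{Q-1})^\top$. Any $Q$ of these vectors with distinct arguments are linearly independent.

\emph{Step 1: each arm lies on a curve.} Let $\mathcal L_z$ be the span of the vectors $(e^tBf,Af)$, as $(f,t)$ ranges over the supports of $\{f_{z,s}(X),t_{z,s}(X)\}$ for all defined $(z,s)$. By Assumption~\ref{a:sep} and \eqref{eq:omega}, $\mathcal L_1$ and $\mathcal L_0$ are orthogonal for $\Omega$, so their dimensions sum to at most $2Q-2$. By Assumption~\ref{a:rank}, each projects onto both factors. Hence $\mathcal L_z=\{(K_zy,y)\}$ with $K_z$ invertible, and orthogonality gives $K_0=K_1^\top$.

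Apply Lemma~\ref{lem:kron} to $K_zA-\lambda B$, which has full row rank at $\lambda=0$. Since the indices have no atoms, each $f_{z,s}(X)$ is almost surely proportional to the minimal solution at $\lambda=\exp\{t_{z,s}(X)\}$. Assumption~\ref{a:rank} forces this solution to have degree $Q-1$. It therefore equals $V_z\nu(\lambda)$ for an invertible matrix $V_z$. The second distribution gives $\tilde K_z$ and $\tilde V_z$ in the same way.

\emph{Step 2: the curves meet infinitely often.} We show that, for one arm $z$, there are infinitely many $\lambda$ for which $V_z\nu(\lambda)$ is proportional to some $\tilde V_z\nu(\tilde\lambda)$. In case (a) this holds for $z=0$, because $m_{01}(X)$ is proportional to both $f_{0,11}(X)$ and $\tilde f_{0,11}(X)$, and $t_{0,11}(X)$ has no atoms.

In case (b), put $T=\tilde V_1^{-1}V_1$. For $y=(y_0,\ldots,y_{Q-1})^\top$, let $\mathcal H(y)$ be the $3\times(Q-2)$ Hankel matrix with entries $y_{i+j}$, indexed from zero. Each $\mathcal H\{\nu(\mu)\}$ has rank one. Under the second distribution, $\tilde V_1^{-1}m_{11}(X)$ is a combination of two vectors $\nu(\mu)$. Under the first, it is proportional to $T\{\nu(\lambda)+w\nu(\lambda')\}$, where
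\[
\lambda=e^{t_{1,11}(X)},\qquad\lambda'=e^{t_{1,10}(X)},\qquad
w=\frac{e_{10}(X)\,\one^\top V_1\nu(\lambda)}{e_{11}(X)\,\one^\top V_1\nu(\lambda')}.
\]
So the $3\times3$ minors of $\mathcal H[T\{\nu(\lambda)+w\nu(\lambda')\}]$ vanish almost surely. They are polynomials in $(\lambda,\lambda',w)$. This triple is obtained from the one in the theorem by a map that is a diffeomorphism outside finitely many planes, so it is not concentrated on a null set. The minors therefore vanish identically.

Fix $\lambda$, let $y=T\nu(\lambda)$, and suppose that $\mathcal H(y)$ has rank two. Since $Q-2\geq3$, it has nonzero left and right null vectors $a$ and $b$. Choose bases in which $\mathcal H(y)=\operatorname{diag}(I_2,0)$, with $a$ and $b$ as the third basis vectors. The leading $3\times3$ minor of $\mathcal H\{y+wT\nu(\lambda')\}$ is then $w\,a^\top\mathcal H\{T\nu(\lambda')\}b+O(w^2)$. Hence $a^\top\mathcal H\{T\nu(\lambda')\}b=0$ for all $\lambda'$. By linearity, $a^\top\mathcal H(y')b=0$ for all $y'\in\R^Q$. Taking $y'=\nu(\mu)$ gives $(\sum_ia_i\mu^i)(\sum_jb_j\mu^j)\equiv0$, which is impossible.

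So $\mathcal H(y)$ has rank one. For all but finitely many $\lambda$ we have $y_0\neq0$, and then rank one implies $y=y_0\nu(y_1/y_0)$. This proves the assertion for $z=1$.

\emph{Step 3: the curves coincide in both arms.} At a common point $v=V_z\nu(\lambda)$ with $\lambda\neq0$, we have $K_zAv=\lambda Bv$ and $\tilde K_zAv=\tilde\lambda Bv$. Also $Av\neq0$, since otherwise $Bv=0$ and $v=0$. So $Av$ is an eigenvector of $K_z^{-1}\tilde K_z$. Infinitely many common points share one eigenvalue $c$, and they span $\R^Q$. Hence $\tilde K_z=cK_z$ with $c\neq0$, and by transposition this holds in both arms. Thus every $\tilde f_{z,s}(X)$ is almost surely proportional to $V_z\nu(\lambda)$ for some real $\lambda$.

\emph{Step 4: the mixtures are resolved.} As $Q\geq4$, any four or fewer distinct probability vectors on a curve are linearly independent. As in the classical argument for binomial mixtures (Teicher, 1963), the two expressions for $m_{zd}(X)$ must then have the same mixing measure:
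\[
\sum_se_s(X)\,\delta_{f_{z,s}(X)}=\sum_s\tilde e_s(X)\,\delta_{\tilde f_{z,s}(X)},
\]
where the sums run over the strata with $D(z)=d$.

In case (a), monotonicity gives $\tilde e_s=e_s$. In case (b), the mixing measures for $(z,d)=(1,1)$ and $(0,1)$ have two atoms each. So $\tilde e_{11}$ belongs to both $\{e_{11},e_{10}\}$ and $\{e_{11},e_{01}\}$. The scores are distinct, so $\tilde e_{11}=e_{11}$, and the observed probabilities $\Prob(D=1\mid Z,X)$ determine the other scores.

In either case, if a mixing measure has two atoms, their distinct masses show which stratum each belongs to. If it has one atom, all strata in the cell share it. Therefore $\tilde f_{z,s}(X)=f_{z,s}(X)$ almost surely, and \eqref{eq:pgce} identifies the PGCEs. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item Chen, S. and Cui, Y. (2026). Efficient learning using U-statistics with a valid instrumental variable. arXiv:2612.01415.
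\item Chen, X., Harhay, M. O. and Li, F. (2026). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669.
\item Chen, X. and Li, F. (2024). Principal stratification with U-statistics under principal ignorability. arXiv:2403.08927.
\item Chepuri, S., George, T. and Speyer, D. E. (2021). Electrical networks and Lagrangian Grassmannians. arXiv:2106.15418.
\item Colin de Verdi\`ere, Y. (1994). R\'eseaux \'electriques planaires I. \emph{Commentarii Mathematici Helvetici}, 69, 351--374.
\item Curtis, E. B., Ingerman, D. and Morrow, J. A. (1998). Circular planar graphs and resistor networks. \emph{Linear Algebra and its Applications}, 283, 115--150.
\item de Bruijn, N. G. (1955). On some multiple integrals involving determinants. \emph{Journal of the Indian Mathematical Society}, 19, 133--151.
\item Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. \emph{Journal of the Royal Statistical Society, Series B}, 79, 757--777.
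\item Fang, X., Cao, Z., Mao, L. and Li, F. (2026). Probabilistic index models for hierarchical survival outcomes. arXiv:2611.31624.
\item Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics}, 58, 21--29.
\item Gantmacher, F. R. (1959). \emph{The Theory of Matrices}, Vol.~2. New York: Chelsea.
\item Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. \emph{Statistical Science}, 36, 493--508.
\item Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. \emph{Journal of the Royal Statistical Society, Series B}, 84, 1423--1445.
\item Kenyon, R. W. and Wilson, D. B. (2011). Boundary partitions in trees and dimers. \emph{Transactions of the American Mathematical Society}, 363, 1325--1364.
\item Mao, L. (2024). Win ratio for partially ordered data. \emph{Statistica Sinica}, advance online publication.
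\item Mao, L. and Wang, T. (2021). A class of proportional win-fractions regression models for composite outcomes. \emph{Biometrics}, 77, 1265--1275.
\item Pitman, J. and Tang, W. (2018). Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. \emph{Bernoulli}, 24, 1942--1972.
\item Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 34, 1265--1269.
\item Thas, O., De Neve, J., Clement, L. and Ottoy, J.-P. (2012). Probabilistic index models. \emph{Journal of the Royal Statistical Society, Series B}, 74, 623--671.
\item Vermeulen, K., De Neve, J., Amorim, G., Thas, O. and Vansteelandt, S. (2023). Semiparametric estimation of probabilistic index models: Efficiency and bias. \emph{Statistica Sinica}, 33.
\item Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15, 109--144.
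\item Zhang, J. L., Rubin, D. B. and Mealli, F. (2009). Likelihood-based analysis of causal effects of job-training programs using principal stratification. \emph{Journal of the American Statistical Association}, 104, 166--176.
\end{list}

\end{document}
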